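# Online Bipartite Matching in the Random Arrival Order Model with Value-Accurate Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online unweighted bipartite matching with random arrival order and an untrusted predicted graph. Choo et al. (ICML 2024) and Burathep, Erlebach and Moses (SOFSEM 2026) obtain a near-optimal matching when almost all neighborhoods are predicted exactly and the predicted matching has linear size. We show that neither condition is needed. It is enough that the predicted graph has roughly the right *optimal value* for every choice of bounded offline capacities, even if every predicted neighborhood is wrong.

Let $\hat n$ be the predicted matching size, and suppose that these values are correct within $\eta\hat n$ for capacities up to $\lceil1/\eta\rceil$. Our polynomial-time algorithm, which is not told $\eta$, then has competitive ratio $1-O((\eta+1/\hat n)^{c})$ for an absolute constant $c>0$. On every input its ratio is at least $0.696-O(\hat n^{-1/2})$. Neither bound depends on the degrees or on the number of vertices. In particular, this answers the question of Burathep et al. about matchings of sublinear size. We also show that a loss polynomial in $\eta$ is unavoidable.

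## 1 Introduction

In online bipartite matching, requests arrive one at a time, and each reveals the offline vertices that can serve it. The algorithm must at once assign the request to a free neighbor or discard it. It aims to serve as many requests as possible.

The Ranking algorithm has the optimal ratio $1-1/e$ under adversarial arrivals [16]. Under random arrivals its ratio is at least $\beta=0.696$ [20], and no algorithm can exceed $0.823$ [21]. A ratio close to $1$ therefore requires some information about the input.

Choo et al. [11] supply this information as a predicted histogram of *types*, where the type of a request is its neighborhood. Their algorithm compares a prefix of the arrivals with the histogram, and then either mimics a predicted matching or runs a baseline. Burathep, Erlebach and Moses [9] extend this approach to graphs without a perfect matching. They assume that the predicted matching has linear size, and they ask whether sublinear matchings can be handled.

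Both papers measure the error by the $L_1$-distance between type histograms. In this measure, a request with a thousand neighbors is entirely mispredicted if one of its edges is wrong. This raises a basic question: *what does a prediction have to get right to make a near-optimal online matching possible?*

We show that it only has to get offline optimal values right. Suppose that the predicted graph approximately answers every question of the form "how many requests could be served if each offline vertex $u$ had capacity $b(u)$?", for capacities bounded by a constant. Then a near-optimal integral matching, with unit capacities, can be found online. If the prediction is bad, the algorithm keeps the guarantee of Ranking up to a vanishing term.

Exact answers for unbounded capacities would determine the histogram by inclusion–exclusion. Approximate answers do not: the two graphs may have no type in common. Our main structural result is that they still determine the part of the graph where coordination in advance is needed. We assign to each request a *signature*, which contains a bounded set of its neighbors, and prove that the signature histograms of the two graphs nearly agree. The rest of a near-optimal solution can be spread thinly over the edges, and random order lets us find that part online.

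The remainder of this section gives definitions, related work and a comparison with [9]. Section 2 contains the algorithm, its analysis and the lower bound. Section 3 lists open questions.

### 1.1 Preliminaries

The input is a bipartite graph $G=(U\cup V,E)$ with $|U|=|V|=n$, and the vertices of $V$ arrive in uniformly random order. The prediction is a type histogram, or equivalently a graph $\hat G$ with offline side $U$ and $n$ online vertices. No correspondence between predicted and true online vertices is given. Isolated vertices are allowed.

We write $\nu(F)$ for the maximum matching size of a graph $F$, and put $n^*=\nu(G)$ and $\hat n=\nu(\hat G)\ge1$. The competitive ratio on an instance is the expected number of matches divided by $n^*$. *Consistency* is the ratio guaranteed under a correct prediction, and *robustness* is the ratio guaranteed under any prediction. We denote by $L_1\in[0,2]$ the distance between the normalized type histograms.

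For $b\in\mathbb Z_{\ge0}^U$, let $\mathrm{OPT}(F,b)$ be the largest number of online vertices of $F$ that can be assigned to neighbors when each $u$ accepts at most $b(u)$ of them. For $Z\subseteq U$, let $\Gamma_F(Z)$ be the number of online vertices with a neighbor in $Z$. By the max-flow min-cut theorem,

$$\mathrm{OPT}(F,b)=\min_{Z\subseteq U}\big(b(U\setminus Z)+\Gamma_F(Z)\big).\tag{1}$$

We define

$$\Delta_B(G,\hat G)=\max_{b\in\{0,\dots,B\}^U}\big|\mathrm{OPT}(G,b)-\mathrm{OPT}(\hat G,b)\big|,\qquad \eta=\inf_{B\in\mathbb N}\max\Big\{\frac1B,\frac{\Delta_B(G,\hat G)}{\hat n}\Big\},$$

and call $\eta$ the *value error*. Capacities occur only in this error measure, not in the online problem. Note that $\eta<1/B$ implies $\Delta_B\le\hat n/B$.

**Proposition 1.** *Each of the following bounds holds for all $B$ simultaneously.*

1. *$\Delta_B\le nL_1/2$.*
2. *If the two graphs differ only in the edges at $r$ offline vertices, then $\Delta_B\le Br$.*
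3. *If one graph arises from the other by deleting edges independently, each with probability at most $\gamma$, then $\Delta_B\le6\sqrt\gamma\,n$ with probability at least $1-4^{-6\sqrt\gamma n}$.*
4. *Suppose that $U$ is partitioned into $r$ blocks, and that all types in both graphs are drawn independently from one distribution on unions of blocks. Then $\Delta_B=O(\sqrt{rn})$ with probability at least $1-e^{-r}$.*

*Proof.* Replacing an online vertex changes an optimum by at most $1$. Removing $r$ offline vertices lowers it by at most $Br$. This proves the first two claims. For the others, (1) shows that it suffices to compare the functions $\Gamma$.

For the third claim, let $t=\lceil6\sqrt\gamma n\rceil$, and assume $1\le t\le n$. If $t$ vertices adjacent to $Z$ lose all their edges to $Z$, then the same is true for a subset of $Z$ of size at most $t$. A union bound over this subset and the $t$ vertices gives probability at most $(en/t)^{2t}\gamma^t\le4^{-t}$.

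In the fourth claim, $\Gamma(Z)$ depends only on the blocks that $Z$ meets. Apply Hoeffding's inequality to each of the $2^r$ possibilities. ∎

These sources of error can be combined, since $\Delta_B$ satisfies the triangle inequality. In cases 2–4, $L_1$ can be arbitrarily close to its maximum while $\eta$ is small.

We write $a^+=\max\{a,0\}$ and use $|x|$ for the $\ell_1$-norm of a vector. A scalar added to a vector is added to every coordinate. Since $(a-t)^+\le a^2/(4t)$, every random variable $Y$ satisfies

$$\mathbb E(Y-\mathbb EY-t)^+\le \operatorname{Var}(Y)/(4t)\qquad(t>0).\tag{2}$$

We use the Efron–Stein inequality in the following form [8]. If $f$ is a function of independent variables and $f_i$ does not depend on the $i$-th variable, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$. We also need dependent rounding.

**Theorem 2 (Chekuri, Vondrák and Zenklusen [10]).** *Given a point $x$ in the base polytope of a matroid, one can sample in polynomial time a basis that contains each element $i$ with probability $x_i$, and each pair $i\ne j$ with probability at most $x_ix_j$.*

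### 1.2 Related Work

#### 1.2.1 Online Bipartite Matching without Predictions

Karp, Vazirani and Vazirani [16] introduced Ranking. Karande et al. [15] and Mahdian and Yan [20] analyzed it under random arrivals. When capacities are large, random order alone permits a ratio of $1-\varepsilon$, because dual prices can be learned [13, 2]. With unit capacities this is impossible [21].

#### 1.2.2 Learning-Augmented Algorithms for Matching

Vee et al. [22] compute compact allocation plans from forecasts. Lavastida et al. [19] predict weights for fractional allocation and bound the loss by the $L_1$-distance between instances. Aamand et al. [1] use predicted degrees. Kumar et al. [18] study a known graph with additional adversarial requests, and also consider small random errors in the known part. Beyhaghi, He and Musco [6] predict the weight of every edge of a known graph and measure the largest relative error. We know of no earlier near-optimal guarantee for unit capacities that assumes only accurate optimal values.

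#### 1.2.3 Techniques

Testing a prediction on a prefix is the idea of Choo et al. [11]. Splitting a fractional matching into heavy and light parts comes from work on stochastic sparsifiers [4, 3]. Ahmadian, Cohen and Roghani [3], following Behnezhad, also rescale the light part by realized free capacities, as we do in Lemma 9. The last step of that lemma is the marking method of Cohen and Wajc [12]. Lemma 8 is a dual gradient method in the style of [2].

Our regularized matchings are related to edge-degree constrained subgraphs [5], and our peeling step is related to the method of Kleitman and Winston [17]. Farhadi, Hajiaghayi and Mahdavi [14] use quadratic regularization and trimming by a sample in random-order streams. The main new step here is the passage from optimal values to signature counts in Lemmas 5–7.

### 1.3 Comparison with the Result of Burathep et al. [9]

Assume that $\hat n\ge\alpha n$ for a constant $\alpha>0$. The algorithm of [9] then has ratio at least $\beta-o(1)$. When $L_1$ is below a threshold, its ratio is also at least $1-2L_1/(2\alpha+L_1)-o(1)$.

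**Error measure.** That threshold is less than $0.36$, whereas our ratio can tend to $1$ with $L_1=2$. In the other direction, Proposition 1 gives $\eta\le L_1/(2\alpha)$. Our bound therefore tends to $1$ whenever theirs does.

**Matching size.** We obtain $(1-o(1))$-consistency and $(\beta-o(1))$-robustness whenever $\hat n\to\infty$, however slowly compared with $n$.

**Rate of degradation.** When $L_1$ itself is small, the linear bound of [9] is numerically better than ours. Corollary 11 gives one algorithm with both guarantees.

## 2 Learning-Augmented Algorithm and Analysis

Write $k=\hat n$. A *scale* is a power of two $\varepsilon$ with $k^{-1/216}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant. For each scale put

$$K=\varepsilon^{-5},\qquad M=\varepsilon^{-6},\qquad\delta=M^{-18},\qquad B=M^{36}=\varepsilon^{-216},\qquad r=\lceil\delta n\rceil.$$

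Since $\delta n\ge1$, we have $r\le2\delta n$. All constants in $O(\cdot)$ are absolute. We have not optimized the exponents.

The algorithm runs Ranking until some scale certifies that a near-optimal matching is within reach. It then switches to a procedure called Follow.

> **Algorithm 1: Certify-and-Follow**
>
> 1. For each scale, compute prices and signatures from $\hat G$ (Section 2.1).
> 2. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[0,1]$. For each scale set $t_\varepsilon=|\{i: i\le r\text{ or }\xi_i\le\varepsilon\}|$.
> 3. Serve the arrivals with Ranking. Meanwhile, each scale uses arrivals $1,\dots,r$ for peeling (Section 2.2) and arrivals $r+1,\dots,t_\varepsilon$ for its test (Section 2.4).
> 4. When a test first accepts, with ties broken toward smaller $\varepsilon$, run Follow at that scale on the remaining arrivals (Section 2.3). Skip any proposed match whose offline vertex was taken by Ranking.

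The times $t_\varepsilon$ are nondecreasing in $\varepsilon$. The offline vertex of a skipped match is already matched, so the final matching is at least as large as the one that Follow proposes.

**Theorem 3.** *Certify-and-Follow runs in polynomial time. On every instance with predicted matching size $\hat n$ and value error $\eta$, its competitive ratio is at least*

$$\max\Big\{\beta-O\big(\hat n^{-1/2}\big),\ \ 1-O\big((\eta+1/\hat n)^{1/216}\big)\Big\}.$$

Sections 2.1–2.4 treat one fixed scale. They define signatures, show that signature counts are predicted accurately, turn accurate counts into matches, and analyze the test. Section 2.5 proves the theorem.

### 2.1 Prices and Signatures

A *$K$-matching* of a graph $F$ is a nonnegative integer vector $z$ on the edges whose total $z(w)$ at each vertex $w$ is at most $K$. Define

$$\mathrm{val}(z)=\sum_e\Big(Mz_e-\binom{z_e}{2}\Big),\qquad\Phi(F)=\max_z\mathrm{val}(z).$$

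Each summand lies in $[0,Mz_e]$, and $z/K$ is a fractional matching. Taking $K$ times a maximum matching for the lower bound, we get

$$(1-\varepsilon)KM\,\nu(F)\le\Phi(F)\le KM\,\nu(F).\tag{3}$$

Give each offline vertex a *price* $p_u\in\{0,\dots,M\}$ and each online vertex a *level* $y_v\in\{0,\dots,M\}$. For an edge $e=uv$ let $a_e=y_v-p_u$, and put

$$\Psi_F(p,y)=K\sum_up_u+K\sum_v(M-y_v)+\sum_e\binom{a_e^++1}{2}.$$

Expanding shows that, for every $K$-matching $z$,

$$\begin{aligned}\Psi_F(p,y)-\mathrm{val}(z)={}&\sum_up_u(K-z(u))+\sum_v(M-y_v)(K-z(v))\\&+\sum_e(a_e^+-a_e)z_e+\sum_e\tfrac12(z_e-a_e^+)(z_e-a_e^+-1).\end{aligned}\tag{4}$$

Every term on the right is nonnegative.

Split each edge into $M$ unit-capacity copies with values $M,M-1,\dots,1$. Then $\Phi(F)$ is the value of a totally unimodular linear program. Its dual, with variables $p_u$ and $M-y_v$ for the degree constraints, minimizes $\Psi_F$. Hence $\min\Psi_F=\Phi(F)$, and a minimizer can be found by minimum-cost flow.

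Fix a *reference graph* $F$ and the prices $p$ of a minimizer. The algorithm uses $F=\hat G$. The analysis will also use $F=G$.

Let $U_j=\{u:p_u<j\}$ for $0\le j\le M$. The *$j$-trace* of an online vertex $v$ is $N(v)\cap U_j$. A set $C\subseteq U_j$ is *admissible at level $j$* if $\sum_{u\in C}(j-p_u)<K$. Such a set has fewer than $K$ elements, and its subsets are admissible too.

Let $\mathcal T$ consist of all pairs $(j,\emptyset)$ and all pairs $(j,C)$ in which $C$ is an admissible $j$-trace of a vertex of $F$. This is a rooted tree, where the parent of $(j,C)$ is $(j-1,C\cap U_{j-1})$.

The *signature* of an online vertex $v$, in any graph on $U$, is the node $(j,N(v)\cap U_j)\in\mathcal T$ with the largest $j$. For a signature $s=(j,C)$, we call $C$ its *core*. Its *heavy vector* $h_s$ and its *cost* are

$$h_s(u)=\frac{j-p_u}{K}\,\mathbf 1[u\in C],\qquad \mathrm{cost}(s)=K(M-j)+\sum_{u\in C}\binom{j-p_u+1}{2}.$$

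Admissibility gives $|h_s|<1$ and $0\le\mathrm{cost}(s)\le KM$. Both vanish for the signature $(M,\emptyset)$. We write $h_v$ and $\mathrm{cost}(v)$ for the values at the signature of $v$. For any graph $J$ on $U$, applying (4) with the signature levels gives

$$\Psi(J):=K\sum_up_u+\sum_{v\in J}\mathrm{cost}(v)\ \ge\ \Phi(J).$$

Finally, a graph $H$ on the same vertices as $J$ is a *skeleton* of $J$ if the following holds for all $v$ and $j$: whenever the $j$-trace of $v$ in $H$ is admissible, it contains the $j$-trace of $v$ in $J$. Since $\emptyset$ is admissible, a skeleton satisfies

$$\Gamma_J(U_j)\le\Gamma_H(U_j).\tag{5}$$

**Lemma 4.** *The reference graph has the following properties.*

1. *$\Psi(F)=\Phi(F)$.*
2. *$\sum_{v\in F}h_v(u)\le1$ for every $u$. In particular, for each $j$, at most $K$ vertices of $F$ have an admissible $j$-trace containing $u$.*
3. *$F$ has a skeleton $H_F\subseteq F$ with maximum degree at most $K$. Moreover, $\Gamma_F(U_M)\le K\nu(F)$.*

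*Proof.* Raising $y_v$ from $j-1$ to $j$ changes $\Psi_F$ by $-K+\sum_{u\in N(v)}(j-p_u)^+$, which is nondecreasing in $j$. So the last level at which the trace of $v$ is admissible is an optimal choice of $y_v$. This is its signature level, which proves the first claim.

For these levels and an optimal $z$, every term of (4) vanishes. Thus $a_e^+\le z_e\le(a_e+1)^+$, and $z(v)=K$ whenever $y_v<M$. The second claim follows from $Kh_v(u)=a_{uv}^+\le z_{uv}$.

Let $H_F$ be the support of $z$. For $j\le y_v$, the $j$-traces of $v$ in $F$ and $H_F$ coincide. For $j>y_v$,

$$\sum_{u\in N_{H_F}(v)}(j-p_u)^+\ge z(v)=K,$$

so the trace in $H_F$ is not admissible. Hence $H_F$ is a skeleton. It has at most $K\nu(F)$ edges, and (5) gives the last bound. ∎

### 2.2 Bounds on the Number of Mispredicted Signatures

A few unpredicted offline neighbors of high degree could change every signature while barely changing any optimal value. We remove such vertices first.

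**Peeling.** Start with $X=\emptyset$. Each of the first $r$ arrivals $v$ adds to $X$ its *pick*. The pick consists of the $K$ cheapest vertices of $(N(v)\cap U_M)\setminus X$, or all of them if there are fewer. Ties are broken in a fixed order. Let $V'$ be the set of remaining online vertices. Let $G'$ be the graph on $U\cup V'$ obtained by also deleting all edges at the final set $X$.

In this subsection, $F$ and $G$ are any two graphs on $U$ with $n$ online vertices such that

$$\nu(F)\le2k\qquad\text{and}\qquad\Delta_B(F,G)\le k/B.\tag{6}$$

Prices and signatures come from $F$, and $G$ is peeled.

**Lemma 5.** *Under (6), $\mathbb E|X|=O(k/M^{16})$. There are a random skeleton $H$ of $G'$ and a random number $d$ with $\mathbb Ed=O(k/M^{15})$ such that, for all $Z\subseteq U_M$,*

$$\Gamma_H(Z)\le\Gamma_F(Z)+d\qquad\text{and}\qquad\Gamma_{H_F}(Z)\le\Gamma_{G'}(Z)+d.\tag{7}$$

*Proof.* By Lemma 4 and (6), $\mathrm{OPT}(G,B\mathbf 1_{U_M})\le3Kk$. By (1), some $Z_0\subseteq U_M$ satisfies $B|U_M\setminus Z_0|+\Gamma_G(Z_0)\le3Kk$. An arrival with a nonempty pick either adds a new vertex of $U_M\setminus Z_0$ to $X$ or is adjacent to $Z_0$. Therefore

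$$\mathbb E|X|\le K\big(|U_M\setminus Z_0|+2\delta\,\Gamma_G(Z_0)\big)\le6\delta K^2k.$$

*Construction of $H$.* For each $v\in V'$, choose a step in $\{1,\dots,r\}$ independently and uniformly. Let $N_H(v)$ be the pick that $v$ would have made in that step. Suppose that the $j$-trace of this pick is admissible. It then has fewer than $K$ elements, so it contains every neighbor of $v$ in $U_j$ that was not yet deleted. Thus $H$ is a skeleton of $G'$.

*Degrees in $H$.* Let $D_i(u)$ count the vertices that have not arrived before step $i$ and would pick $u$ in that step. Given the past, $u$ enters $X$ in step $i$ with probability at least $D_i(u)/n$, and it enters at most once. Hence $\Lambda_u=\sum_iD_i(u)/n$ has expectation at most $\Pr[u\in X]$. Likewise, $\sum_{i'\ge i}D_{i'}(u)/n$ has conditional expectation at most $1$ given the steps before $i$. It follows that

$$\mathbb E\Lambda_u^2\le2\,\mathbb E\sum_i\frac{D_i(u)}n\sum_{i'\ge i}\frac{D_{i'}(u)}n\le2\Pr[u\in X].$$

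Given the peeling, $\deg_H(u)$ is a sum of independent indicators with mean at most $\Lambda_u/\delta$. Let $d_0$ count the online vertices adjacent in $H$ to a vertex of degree greater than $B$. Then

$$\mathbb Ed_0\le\frac1B\sum_u\mathbb E\big[\deg_H(u)(\deg_H(u)-1)\big]\le\frac{2\,\mathbb E|X|}{\delta^2B}=2\,\mathbb E|X|.$$

*The two inequalities.* After these $d_0$ vertices are removed, $H$ is a subgraph of $G$ with offline degrees at most $B$. So

$$\Gamma_H(Z)-d_0\le\mathrm{OPT}(G,B\mathbf 1_Z)\le\Gamma_F(Z)+k/B.$$

Since $H_F$ has degrees at most $K$, we also have

$$\Gamma_{H_F}(Z)-K|X|\le\mathrm{OPT}(F,B\mathbf 1_{Z\setminus X})\le\Gamma_G(Z\setminus X)+k/B.$$

Any of the first $r$ arrivals that is adjacent to $Z\setminus X$ had a nonempty pick. There are at most $|X|$ such arrivals, so $\Gamma_G(Z\setminus X)\le\Gamma_{G'}(Z)+|X|$. Take $d=k/B+d_0+(K+1)|X|$. ∎

Let $m_J(s)$ be the number of vertices of $J$ with signature $s$, and define

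$$\mu=\sum_{s\ne(M,\emptyset)}|m_{G'}(s)-m_F(s)|.$$

The next lemma is the central step. Each small core contributes an integer discrepancy. Selecting cores sparsely at random lets us add up these discrepancies within a single instance of (7).

**Lemma 6.** *Under (6), $\mathbb E\mu=O(k/M^2)$.*

*Proof.* Fix the outcome of Lemma 5 and a level $j$. By (5) and (7),

$$|\Gamma_F(U_j)-\Gamma_{G'}(U_j)|\le d,\tag{8}$$

and both terms are at most $N:=2Kk+d$. For $S\subseteq U_j$, let $c_J(S)$ count the vertices of $J$ whose $j$-trace is a nonempty subset of $S$.

*Step 1: disjoint sets.* Let $S_1,\dots,S_\ell$ be disjoint admissible sets. Select each independently with probability $\rho=M^{-8}$, and let $Z$ be $U_j$ minus the selected sets. Let $(J_1,H_1,J_2)$ be either $(G',H,F)$ or $(F,H_F,G')$. A vertex whose trace lies in a selected set has no neighbor in $Z$, so

$$\mathbb E\,\Gamma_{J_2}(Z)\le\Gamma_{J_2}(U_j)-\rho\sum_ic_{J_2}(S_i).$$

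Now take a vertex with a nonempty trace in $J_1$. Its trace in $H_1$ is nonempty too. If that trace lies in one $S_i$, then it is admissible, and the skeleton property shows that the vertex is counted by $c_{J_1}(S_i)$. In this case the trace misses $Z$ with probability $\rho$. Otherwise it can miss $Z$ only if two particular sets are selected. Hence

$$\mathbb E\,\Gamma_{H_1}(Z)\ge\Gamma_{J_1}(U_j)-\rho\sum_ic_{J_1}(S_i)-\rho^2N.$$

Together with (7) and (8), these bounds give

$$\sum_i\big(c_{J_2}(S_i)-c_{J_1}(S_i)\big)\le2d/\rho+\rho N.$$

Apply this separately to the sets with positive and with negative discrepancy. We obtain

$$\sum_i|c_F(S_i)-c_{G'}(S_i)|\le2(2d/\rho+\rho N).\tag{9}$$

*Step 2: trace counts.* For a node $s=(j,C)$ with $C\neq\emptyset$, let $\tau_J(s)$ count the vertices of $J$ whose $j$-trace is exactly $C$. Put $e(s)=\max_{S\subseteq C}|c_F(S)-c_{G'}(S)|$. We claim that

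$$|\tau_F(s)-\tau_{G'}(s)|\le K^2e(s).$$

If $e(s)=0$, the two counts agree by inclusion–exclusion. Otherwise $e(s)\ge1$, and by Lemma 4 both counts are at most $c_F(C)+e(s)\le K(K-1)+e(s)$. This proves the claim.

Each core at level $j$ intersects fewer than $K^2$ others at that level. These cores therefore split into $K^2$ families of pairwise disjoint sets. Apply (9) to the maximizing subsets in each family, and sum over the levels:

$$\sum_{s=(j,C)\in\mathcal T,\ C\ne\emptyset}|\tau_F(s)-\tau_{G'}(s)|\le2MK^4(2d/\rho+\rho N).\tag{10}$$

*Step 3: signature counts.* If $s$ has a nonempty core, then $m_J(s)$ equals $\tau_J(s)$ minus the sum of $\tau_J$ over the children of $s$. For $j<M$, the count $m_J(j,\emptyset)$ equals $\Gamma_J(U_{j+1})-\Gamma_J(U_j)$ minus the sum of $\tau_J$ over the children of $(j,\emptyset)$ with nonempty core.

By (8), $\mu$ is thus at most twice the bound (10), plus $2Md$. So $\mu=O(M^{13}d+k/M^2)$, and Lemma 5 finishes the proof. ∎

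### 2.3 Bounds on the Number of Matches

From now on the reference graph is $\hat G$, and signatures of arriving vertices are computed in $G'$. Put

$$\hat h=\sum_{v\in\hat G}h_v,\qquad\kappa=1-\hat h\ge0.$$

A *light vector* for $v\in V'$ is a vector $x_v\in[0,1/K]^U$ that is supported on $N_{G'}(v)$ and satisfies $|x_v|\le1-|h_v|$. For $A\subseteq V'$ and a vector $\kappa'\ge0$, let $W(A,\kappa')$ be the maximum of $\sum_{v\in A}|x_v|$ over light vectors with $\sum_{v\in A}x_v\le\kappa'$.

We first show that the true graph can complete the *predicted* heavy vectors to a near-optimal solution.

**Lemma 7.** *If $\eta<1/B$, then with probability $1-O(\varepsilon)$ the peeling satisfies*

$$|X|\le\varepsilon k,\qquad\mu\le\frac{\varepsilon k}{18K^2},\qquad|\hat h|+W(V',\kappa)\ge(1-2\varepsilon)k.$$

*Proof.* Consider first any pair $F,G$ satisfying (6). Restricting a fixed optimal $K$-matching of $G$ to $G'$ gives $\mathbb E\Phi(G')\ge(1-2\delta)\Phi(G)-KM\,\mathbb E|X|$. We also have $\Phi(G)\le3KMk$ and $|\Psi(G')-\Phi(F)|\le KM\mu$. Lemmas 5 and 6 therefore yield

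$$\Phi(G)-O(Kk/M)\le\mathbb E\Phi(G')\le\mathbb E\Psi(G')\le\Phi(F)+O(Kk/M).\tag{11}$$

The true and predicted graphs satisfy (6) in either order. With the true graph as the reference, (11) gives $\Phi(\hat G)\le\Phi(G)+O(Kk/M)$. With $\hat G$ as the reference, (11) then shows that the gap $g=\Psi(G')-\Phi(G')\ge0$ has expectation $O(Kk/M)$.

By Markov's inequality, with probability $1-O(\varepsilon)$ the first two claims hold and $g/K\le\varepsilon k/8$. Assume this event.

Let $z$ be an optimal $K$-matching of $G'$. Set $x_v(u)=1/K$ if $z_{uv}>Kh_v(u)$, and $x_v(u)=0$ otherwise. The distance from an integer $t$ to $\{0,1\}$ is at most $t(t-1)/2$. So (4) implies

$$\sum_{uv}\big|h_v(u)+x_v(u)-z_{uv}/K\big|\le g/K.$$

Moreover, $|\sum_{v\in V'}h_v-\hat h|\le\mu$. The constraints $|x_v|\le1-|h_v|$ are therefore violated by at most $g/K$ in total, and the constraints $\sum_vx_v\le\kappa$ by at most $g/K+\mu$. Removing the excess gives

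$$|\hat h|+W(V',\kappa)\ge|z|/K-2\mu-3g/K.$$

Finally, (3) gives

$$\frac{|z|}K\ge\frac{\Psi(G')-g}{KM}\ge(1-\varepsilon)k-\mu-\frac gK,$$

and $3\mu+4g/K\le\varepsilon k$. ∎

The light vectors can be found online without any further prediction.

**Lemma 8.** *Let a set $A\subseteq V'$ of known size arrive in random order, and let $\kappa'\ge0$. One can choose light vectors online so that $\sum_vx_v\le\kappa'+3\varepsilon$ always holds, and*

$$\mathbb E\sum_v|x_v|\ge(1-O(\varepsilon))\,W(A,\kappa').$$

*Proof.* Let $a=|A|\ge1$, $W=W(A,\kappa')$, $q=(\kappa'+\varepsilon)/a$ and $Q_0=0$. In step $t\le T:=\lceil(1-\varepsilon)a\rceil$, proceed as follows.

- Set $R_t=(Q_{t-1}-q)^+$.
- Choose a light vector $x_t$ that maximizes $\langle\varepsilon-R_t,x_t\rangle$ and is zero wherever $R_t\ge\varepsilon$.
- Set $Q_t=R_t+x_t$.

Later arrivals receive the zero vector. By induction $Q_t\le2\varepsilon$, so $\sum_tx_t\le Q_T+Tq\le\kappa'+3\varepsilon$.

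Fix an optimal solution $x^*$, and let $\bar x_t$ be its average over the vertices that have not arrived before step $t$. These vertices form a uniformly random subset of size at least $\varepsilon a$. Hence

$$\mathbb E\bar x_t\le\kappa'/a,\qquad\mathbb E|\bar x_t|=W/a,\qquad\sum_u\operatorname{Var}\bar x_t(u)\le\frac{W}{\varepsilon Ka^2}.$$

By (2), $\mathbb E|(\bar x_t-q)^+|\le\varepsilon W/a$. The choice of $x_t$ gives $\mathbb E\langle\varepsilon-R_t,x_t\rangle\ge\mathbb E\langle\varepsilon-R_t,\bar x_t\rangle$. Since $R_t\le2\varepsilon$, we obtain

$$\mathbb E\langle R_t,x_t-q\rangle\le\varepsilon\big(\mathbb E|x_t|-(1-2\varepsilon)W/a\big).$$

We also have $\|R_t\|_2^2\le\|Q_{t-1}\|_2^2-2\langle R_t,q\rangle$, and therefore

$$\|Q_t\|_2^2\le\|Q_{t-1}\|_2^2+2\langle R_t,x_t-q\rangle+|x_t|/K.$$

Summing over $t\le T$ gives

$$0\le(2\varepsilon+1/K)\,\mathbb E\sum_t|x_t|-2\varepsilon(1-2\varepsilon)(1-\varepsilon)W,$$

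which proves the lemma. ∎

A *slot* is a predicted vertex with a nonempty core. Each arriving vertex takes an unused slot with its own signature, if one is left. Let $D$ be the set of vertices that obtain slots.

**Lemma 9.** *Fix a sequence of arrivals with light vectors satisfying $\sum_vx_v\le\kappa+4\varepsilon$. An online rounding procedure produces a matching of expected size at least*

$$(1-O(\varepsilon))\Big(\sum_{v\in D}|h_v|+\sum_v|x_v|\Big).$$

*Proof.* *Step 1: heavy edges.* Let $\lambda=1-5\varepsilon$. To each slot $\sigma$ associate the set consisting of its core and $\sigma$ itself. The systems of distinct representatives of these sets form the bases of a transversal matroid.

Give each $u\in U$ the value $\lambda\hat h(u)$, and each slot $\sigma$ the value $1-\lambda|h_\sigma|$. By Lemma 4 and the integrality of bipartite matching, this vector lies in the base polytope. Before the sequence starts, sample a basis using Theorem 2 and fix corresponding representatives.

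Offline vertices in the basis are *reserved*. If the slot of $v$ is represented by a reserved vertex $u$, match $v$ to $u$. This edge exists because $v$ and its slot have the same core. The expected number of these matches is $\lambda\sum_{v\in D}|h_v|$.

*Step 2: rescaling.* For $u\in U$, let $\pi_u=1-\lambda\hat h(u)$ and $Y_u=\mathbf 1[u\text{ is not reserved}]/\pi_u$. For $v\in D$, let $\pi_v=1-\lambda|h_v|$ and $Y_v=\mathbf 1[\text{the slot of }v\text{ is in the basis}]/\pi_v$. For $v\notin D$, let $\pi_v=Y_v=1$.

Each $Y$ has mean $1$ and is at most $1/\varepsilon$. By Theorem 2, two variables on the same side have nonpositive covariance, and $\mathbb E[Y_uY_v]\ge1$ for opposite sides. Define

$$x'_v(u)=\lambda\,x_v(u)\,Y_uY_v\le\varepsilon^3.$$

Then $\mathbb Ex'\ge\lambda x$, and $x'$ avoids reserved vertices and vertices matched in Step 1.

The load of $x'$ at $u$ is at most $S_u/\pi_u$, where $S_u=\lambda\sum_vx_v(u)Y_v$. We have $\mathbb ES_u\le\pi_u-\varepsilon$ and $\operatorname{Var}S_u\le\sum_vx_v(u)/(K\varepsilon)$. By (2), the expected load above $1$ is at most

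$$\frac{\sum_vx_v(u)}{4K\varepsilon^3}\le\varepsilon\sum_vx_v(u).$$

The same calculation with $S_v=\lambda\sum_ux_v(u)Y_u$ bounds the expected excess at $v$ by $\varepsilon|x_v|$.

Discard the excess online, first at the arriving vertex and then at its neighbors. Multiply what remains by $1-\varepsilon$. This gives a fractional matching $x''$ with entries at most $\varepsilon^3$, loads at most $1-\varepsilon$, and expected size at least $(1-O(\varepsilon))\sum_v|x_v|$.

*Step 3: marking.* Condition on the basis. When $v$ arrives, let $\ell_u$ be the load of $x''$ at $u$ due to earlier arrivals, and put

$$w_u=\frac{x''_v(u)\,\mathbf 1[u\text{ is unmarked}]}{1-\ell_u}\le1.$$

Apply Theorem 2 to a uniform matroid with one dummy element. This selects $\lfloor|w|\rfloor$ or $\lceil|w|\rceil$ offline vertices, with marginals $w$ and nonpositive covariances. Mark all of them. If the selection is nonempty, match $v$ to one of them.

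By induction, $u$ is unmarked with probability $1-\ell_u$. Also by induction, distinct $u,u'$ are both unmarked with probability at most $(1-\ell_u)(1-\ell_{u'})$. Hence $\mathbb E|w|=|x''_v|\le1-\varepsilon$ and $\operatorname{Var}|w|\le\varepsilon^2|x''_v|$. By (2), $v$ is matched with probability $\mathbb E\min\{1,|w|\}\ge(1-\varepsilon)|x''_v|$. ∎

> **Algorithm 2: Follow**
>
> For each remaining arrival:
>
> 1. Compute its signature, and give it a slot if possible.
> 2. Compute its light vector by Lemma 8, with $\kappa'=\kappa+\varepsilon$.
> 3. Propose a match by Lemma 9, using independent random choices.

### 2.4 Bounding the Probability of Test Failures

The test does not estimate $\eta$. It checks directly that Follow will make about $k$ matches and that the optimum is not much larger.

Let $A$ consist of arrivals $r+1,\dots,t_\varepsilon$. Given the peeling, $A$ contains each vertex of $V'$ independently with probability $\varepsilon$. Since $2/K\le\varepsilon$, we can subsample $A$ to obtain two independent samples $A_1,A_2$ of $V'$, each of rate $1/K$.

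Put $\theta=1-1/K$. For each signature $s$ of a slot, define

$$I_s=\prod_{i=1}^2\Big(1-\theta^{-m_{\hat G}(s)}\,\mathbf 1[\text{no vertex of }A_i\text{ has signature }s]\Big).$$

Define also

$$\widetilde W=|\hat h|+\frac{W(A,\varepsilon(\kappa+\varepsilon))}{\varepsilon},\qquad\widetilde\Psi=\frac1M\sum_up_u+\frac1{\varepsilon KM}\sum_{v\in A}\mathrm{cost}(v).$$

The test *accepts* if

$$|X|\le\varepsilon k,\qquad\sum_sI_s\le\frac{\varepsilon k}{K^2},\qquad\widetilde W\ge(1-4\varepsilon)k,\qquad\widetilde\Psi\le(1+2\varepsilon)k.$$

Call an acceptance *valid* if, given the history up to time $t_\varepsilon$, Follow proposes at least $(1-C_0\varepsilon)\max\{n^*,k\}$ matches in expectation. Here $C_0$ is a sufficiently large absolute constant.

**Lemma 10.** *If $\eta<1/B$, the test accepts with probability $1-O(\varepsilon)$. On every instance, the probability of an invalid acceptance is $O(\varepsilon^{-27}/k)$.*

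*Proof.* Condition on the peeling. We first bound the means and variances of the three statistics.

*The statistic $\sum_sI_s$.* There are at most $Kk$ slots, and at most $K$ of them share a signature. The variables $I_s$ are independent. They satisfy $|I_s|\le9$ and

$$\mathbb EI_s=\big(1-\theta^{\,m_{G'}(s)-m_{\hat G}(s)}\big)^2.$$

Since $\theta^{-t}-1\ge t/K$ for integers $t\ge0$, summing over slot signatures gives

$$\frac1{K^2}\sum_s\big(m_{\hat G}(s)-m_{G'}(s)\big)^+\le\mathbb E\sum_sI_s\le9\mu,\qquad\operatorname{Var}\sum_sI_s\le81Kk.\tag{12}$$

*The statistic $\widetilde W$.* We claim that

$$|\hat h|+(1-\varepsilon)W(V',\kappa)\le\mathbb E\widetilde W\le|\hat h|+W(V',\kappa+\varepsilon).\tag{13}$$

For the lower bound, restrict an optimal solution for $W(V',\kappa)$ to $A$. Its expected value is $\varepsilon W(V',\kappa)$. By (2), its expected total load above $\varepsilon\kappa+\varepsilon^2$ is at most a fraction $1/(4K\varepsilon^2)\le\varepsilon$ of that value.

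For the upper bound, let $x^A$ be an optimal solution on the sample. The vectors $\mathbb E[x_v^A\mid v\in A]$ are light, and their sum is at most $\kappa+\varepsilon$. This proves (13).

Deleting $v$ from $A$ lowers the sample optimum by at most $|x^A_v|\le1$. The Efron–Stein inequality therefore gives $\operatorname{Var}\widetilde W\le\mathbb E\widetilde W/\varepsilon$.

*The statistic $\widetilde\Psi$.* Its mean is $\Psi(G')/(KM)$, which lies between $(1-\varepsilon)\nu(G')$ and $k+\mu$. Its variance is at most $\mathbb E\widetilde\Psi/\varepsilon$.

By Chebyshev's inequality, the following hold except with probability $O(K^5/(\varepsilon^2k))=O(\varepsilon^{-27}/k)$:

- $\sum_sI_s$ is within $\varepsilon k/(2K^2)$ of its mean;
- each $Y\in\{\widetilde W,\widetilde\Psi\}$ is within $\frac\varepsilon2\max\{\mathbb EY,k\}$ of its mean.

On this event, the conclusions of Lemma 7 imply all four acceptance conditions. Since $1/k\le\varepsilon^{216}$, the first claim follows.

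For the second claim, suppose that the statistics are concentrated as above and that the test accepts. By (12) and (13),

$$\sum_s\big(m_{\hat G}(s)-m_{G'}(s)\big)^+\le2\varepsilon k,\qquad|\hat h|+W(V',\kappa+\varepsilon)\ge(1-5\varepsilon)k,\tag{14}$$

where the sum is over slot signatures. The bound on $\widetilde\Psi$ gives $\nu(G')\le(1+O(\varepsilon))k$. It remains to account for the vertices used in the two samples.

Fix a maximum matching of $G$. The number of its online vertices among the first $r$ arrivals has mean and variance at most $2\delta n^*$. Except with unconditional probability $O(1/k)$, this number is at most $\varepsilon\max\{n^*,k\}$. Together with $|X|\le\varepsilon k$, this gives $n^*\le(1+O(\varepsilon))k$.

Next, consider any peeling outcome that satisfies (14). Independently of $A$, fix an optimal solution $x^*$ for $W(V',\kappa+\varepsilon)$, and designate $\min\{m_{\hat G}(s),m_{G'}(s)\}$ vertices of each slot signature $s$. Give each $v\in V'$ the weight

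$$|x_v^*|+|h_v|\,\mathbf 1[v\text{ is designated}]\le1.$$

The total weight is at least $(1-7\varepsilon)k$. By Chebyshev's inequality, $A$ carries at most a $2\varepsilon$ fraction of it, except with probability $O(1/(\varepsilon k))$.

For each signature, the vertices of $V'\setminus A$ fill at least as many slots as there are designated vertices among them. The restriction of $x^*$ to $V'\setminus A$ remains feasible. These vertices arrive in uniformly random order, so Lemmas 8 and 9 give $(1-O(\varepsilon))k$ matches in expectation. Thus the acceptance is valid. ∎

### 2.5 Proof of Theorem 3

Choose $\varepsilon_0$ so that $1-C_0\varepsilon_0\ge0.9$. There are $O(\log k)$ scales. Each uses only flow computations, sorting and Theorem 2, so the running time is polynomial.

Summing Lemma 10 over the scales shows that, except with probability $O(k^{-1/2})$, no scale accepts invalidly.

**Smoothness.** Let $\varepsilon$ be the smallest power of two with $\varepsilon^{216}>\eta+1/k$. If $\varepsilon>\varepsilon_0$, the bound is trivial for a large enough constant. Otherwise $\varepsilon$ is a scale, and its test accepts with probability $1-O(\varepsilon)$.

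Smaller scales finish no later than larger ones. So with probability $1-O(\varepsilon)$, the algorithm switches after a valid acceptance at a scale of at most $\varepsilon$. Its expected number of matches is therefore at least $(1-O(\varepsilon))n^*$.

**Robustness.** Let $R$ be the number of matches that Ranking would make on the whole input, so that $\mathbb ER\ge\beta n^*$. Generate the arrival order and the ranks from independent random labels on the vertices.

Deleting an unmatched vertex does not change the output of Ranking. Deleting a matched vertex changes it along one alternating path [7], and so changes $R$ by at most $1$. The Efron–Stein inequality gives $\operatorname{Var}R\le2n^*$.

Let $\mathcal S$ be the event that the algorithm switches. If $n^*\ge k/2$, the Cauchy–Schwarz inequality gives

$$\mathbb E[R\,\mathbf 1_{\bar{\mathcal S}}]\ge\beta n^*\Pr[\bar{\mathcal S}]-\sqrt{2n^*}.$$

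Valid switches contribute at least $0.9\,n^*(\Pr[\mathcal S]-O(k^{-1/2}))$. The total is at least $(\beta-O(k^{-1/2}))n^*$.

If $n^*<k/2$, no acceptance can be valid. Hence $\Pr[\mathcal S]=O(k^{-1/2})$, and $\mathbb E[R\,\mathbf 1_{\bar{\mathcal S}}]\ge\beta n^*-n^*\Pr[\mathcal S]$ gives the same bound. ∎

The guarantee of [9] can be included in the same algorithm.

**Corollary 11.** *Let $\hat n\ge\alpha n$ for a constant $\alpha>0$, and put $\varphi=(2\hat n-nL_1)/(2\hat n+nL_1)$. One algorithm has competitive ratio at least $\max\{\beta,\ \varphi,\ 1-O(\eta^{1/216})\}-o(1)$.*

*Proof.* We use three facts from [9]. First, their procedure Mimic makes at least $\hat n-nL_1/2$ matches in every arrival order. Second, $n^*\le\hat n+nL_1/2$. Third, after $t_0=o(n)$ arrivals one can estimate $L_1$, and hence $\varphi$, within $o(1)$ with probability $1-o(1)$. Call the estimate $\tilde\varphi$.

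Keep only the scales $\varepsilon\ge\sqrt{t_0/n}$. This costs $o(1)$ in the smoothness bound, and with probability $1-o(1)$ no test ends before time $t_0$. At time $t_0$, discard the scales with $1-C_0\varepsilon<\tilde\varphi$. If $\tilde\varphi>\beta$, replace Ranking from then on by Mimic, simulated from the first arrival. The remaining scales can still trigger a switch to Follow.

Except with probability $o(1)$, leaving Ranking implies $n^*\ge\hat n/2$, so the first $t_0$ simulated matches cost only $o(n^*)$. Whichever procedure is used last then has ratio at least $\max\{\beta,\varphi\}-o(1)$. The robustness argument above gives the bound $\beta-o(1)$. If $\varphi$ exceeds $\beta$ by more than the estimation error, the algorithm leaves Ranking with probability $1-o(1)$, which gives $\varphi-o(1)$. Finally, if the scale $\varepsilon$ of the smoothness argument is discarded at time $t_0$, then $\tilde\varphi>1-C_0\varepsilon>\beta$, so that bound also persists. ∎

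### 2.6 Limits of Value-Accurate Predictions

Any two graphs with perfect matchings have $\Delta_1=0$, so unit capacities alone reveal too little. More generally, the range of capacities must grow polynomially with the desired accuracy, even when all the values are exact.

**Theorem 12.** *For every integer $B\ge1$, there are predictions with arbitrarily large $\hat n=n$ such that every online algorithm has ratio at most $1-1/(8B^2)$ on some input with $\Delta_B=0$.*

*Proof.* Let $\hat G$ consist of disjoint copies of $K_{2B,2B}$. In each copy, fix $B$ online vertices. To obtain $G$, delete one uniformly random edge from each of them, independently.

Within a copy, every offline vertex has at least $B$ neighbors, and any two offline vertices together have all $2B$. By (1), for capacities at most $B$ the optimum of the copy is the smaller of $2B$ and its total capacity. The same holds in $\hat G$. Thus $\Delta_B=0$ and $n^*=n$.

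With probability $1/2$, the last arrival of a copy is one of the modified vertices. If all earlier arrivals of that copy were matched, exactly one of its offline vertices is free. Independently of the past, the missing edge leads to that vertex with probability $1/(2B)$. Each copy therefore loses at least $1/(4B)$ of its $2B$ matches in expectation. Averaging over $G$ proves the claim. ∎

These instances have value error at most $1/B$. Together with Theorem 3, this shows that as $\hat n\to\infty$, the best ratio achievable under value error at most $\eta$ is $1-\eta^{\Theta(1)}$ for small $\eta$.

## 3 Conclusions

Under random arrivals, a prediction that approximates the offline optimum for all bounded capacities is enough to nearly attain the optimum online. No type has to be correct, the matching may be far smaller than $n$, and the guarantee of Ranking is kept up to a vanishing term.

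If running time is ignored, the predicted graph is not needed either. Given only a table of approximate optimal values, one can search for the graph that fits the table best. The error of that graph is at most twice the error of the table.

Three questions remain open. The optimal loss lies between $\Omega(\eta^2)$ and $O(\eta^{1/216})$, and we do not expect either exponent to be tight. We do not know whether value-accurate predictions suffice under adversarial arrival order with a loss independent of $n$. Finally, the value error has the same definition for edge-weighted matching, and it is natural to ask for an analogue of Theorem 3 there.

## A Notation

- $n^*$, $k=\hat n$: true and predicted maximum matching sizes.
- $\Gamma_F(Z)$: number of online vertices of $F$ adjacent to $Z$.
- $\Delta_B$, $\eta$: largest error in an optimal value for capacities up to $B$; value error.
- $\varepsilon,K,M,\delta,B,r$: a scale and its parameters.
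- $\Phi$, $\Psi$: regularized matching value; its dual bound.
- $p$, $U_j$, $\mathcal T$: prices; offline vertices of price below $j$; tree of signatures.
- $X$, $V'$, $G'$: peeled offline vertices; remaining online vertices; remaining graph.
- $m_J(s)$, $\mu$: number of vertices of $J$ with signature $s$; total discrepancy of these counts.
- $h_v$, $\hat h$, $\kappa$: heavy vector; total predicted heavy load; residual capacity.
- $W(A,\kappa')$: largest total light allocation of $A$ under capacities $\kappa'$.
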